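# The Range of the Subdifferential Palais–Smale Condition in Multiobjective Optimization: Lower Bounds and Sharp Examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bao and Mordukhovich showed that a subdifferential Palais–Smale condition yields relative Pareto minimizers of mappings between Asplund spaces, even when the ordering cone has empty interior. We determine which closed convex feasible sets carry a continuous objective satisfying the assumptions of their theorem. All of them do if the cone is solid. Exactly the bounded ones do if the cone is nonsolid but has nonempty relative interior and finite codimension. For every other cone, exactly the compact ones do. For set-valued objectives and nonsolid cones the domain must be bounded, and every bounded closed convex domain occurs if the image space is reflexive. These restrictions need no convexity and persist under Cerami-type weights. For separable image spaces we also characterize the cones for which the condition, imposed only on sublevel sets, is met by some continuous objective that is quasibounded from below and has a noncompact sublevel set.

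**Keywords:** Multiobjective optimization, relative Pareto minimizers, Palais–Smale condition, nonsolid cones, measures of noncompactness

**Mathematics Subject Classification:** 90C29, 49J52, 49J53

## 1 Introduction

Let $X$ and $Z$ be Asplund spaces. Let $Z$ be ordered by a closed convex cone $\Theta$ that is not a linear subspace, so that $z_1\le z_2$ means $z_2-z_1\in\Theta$. We write $\operatorname{ri}\Theta$ for the interior of $\Theta$ in its closed linear span. The *intrinsic* and *quasi relative interiors* $\operatorname{iri}\Theta$ and $\operatorname{qri}\Theta$ consist of the points $z\in\Theta$ for which $\operatorname{cone}(\Theta-z)$, respectively its closure, is a linear subspace.

Following Bao and Mordukhovich [3], a pair $(\bar x,\bar z)$ in the graph of $F\colon X\rightrightarrows Z$ is a *primary*, *intrinsic*, or *quasi relative minimizer* if
$$(\bar z-\widetilde\Theta)\cap F(X)=\emptyset,$$
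where $\widetilde\Theta\ne\emptyset$ is $\operatorname{ri}\Theta$, $\operatorname{iri}\Theta$, or $\operatorname{qri}\Theta$, respectively. These notions are designed for cones with empty interior. They can differ from one another only if $\operatorname{ri}\Theta=\emptyset$.

The main existence result [3, Theorem 4.3], which extends a theorem of [2] for solid cones, produces intrinsic relative minimizers under a *refined subdifferential Palais–Smale condition*. The purpose of such a condition is to replace compactness of the feasible set. We ask how far it can do so when the cone is not solid, and how much is gained by weakening it in the usual ways.

The answer to the first question is governed by the number
$$d(\Theta):=\begin{cases}\operatorname{codim}(\Theta-\Theta)&\text{if }\operatorname{ri}\Theta\neq\emptyset,\\ \infty&\text{otherwise,}\end{cases}$$
which vanishes exactly for solid cones. We prove that the nonempty closed convex sets carrying a continuous objective that satisfies the assumptions of [3, Theorem 4.3] are the following.

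| Ordering cone | Feasible sets |
|---|---|
| $d(\Theta)=0$ | all |
| $0<d(\Theta)<\infty$ | exactly the bounded ones |
| $d(\Theta)=\infty$ | exactly the compact ones |

On a compact set, quasi relative minimizers of a continuous $f$ (and hence those of the other two kinds, when defined) are supplied by the Weierstrass theorem. It suffices to minimize $\langle z^*,f\rangle$ for a positive functional $z^*$ that does not vanish identically on $\Theta$. Thus, for continuous objectives and $\operatorname{ri}\Theta=\emptyset$, no strengthening of the conclusion of the existence theorem can carry it beyond compact problems.

The usual weakenings are to insert a Cerami-type weight and to test only sequences in a sublevel set. Both have been studied for $\Theta=\mathbb R^m_+$ [13, 14]. Weights do not change the table. Passing to sublevel sets does change it, and for separable $Z$ we identify exactly the cones for which noncompact sublevel sets then become possible. The positive cones of $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, are not among them.

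Section 2 collects the tools. Section 3 gives sharp lower bounds for the size of the sets of almost stationary points. Section 4 contains the classification above and its set-valued counterpart. Section 5 treats sublevel sets. In Section 6 we show that if $d(\Theta)=\infty$ and $\operatorname{qri}\Theta\ne\emptyset$, then no continuous problem satisfies both the existence assumptions of [3] and the assumptions of its necessary optimality conditions.

Closed unit balls are denoted by $\mathbb B$, and products carry the sum norm. We put $\Theta^+:=\{z^*\mid\langle z^*,\theta\rangle\ge0\text{ for all }\theta\in\Theta\}$ and fix $\xi\in\Theta\setminus(-\Theta)$.

## 2 Basic Tools: Subgradients, Palais–Smale Conditions, and Cones

For $F\colon X\rightrightarrows Z$ with nonempty domain, put
$$\mathcal E_F(x):=F(x)+\Theta,\qquad \operatorname{epi}F:=\operatorname{gph}\mathcal E_F,\qquad A_F:=F(X)+\Theta .$$
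The mapping $F$ is *epiclosed* if $\operatorname{epi}F$ is closed, and *quasibounded from below* if $A_F\subset m\mathbb B+\Theta$ for some $m$. In the latter case, since $-\xi\notin\Theta$, every $z\in Z$ satisfies
$$z-t\xi\notin A_F\quad\text{for all large }t.\tag{2.1}$$

The *limiting monotonicity condition* of [3] asks the following. If $(x_k,z_k)\in\operatorname{gph}F$, $x_k\to\bar x\in\operatorname{dom}F$, and $z_{k+1}\le z_k$, then some $\bar z$ with $F(\bar x)\cap(\bar z-\Theta)=\{\bar z\}$ lies below all the $z_k$. Every epiclosed single-valued mapping has this property.

A *continuous problem* is a mapping $f_\Omega$ that equals a continuous $f\colon\Omega\to Z$ on a nonempty closed set $\Omega\subset X$ and is empty elsewhere. It is epiclosed.

Let $\widehat N$ denote the Fréchet normal cone. The Fréchet subdifferential of [2, 3] is
$$\widehat\partial F(x,z):=\big\{x^*\ \big|\ (x^*,-z^*)\in\widehat N((x,z);\operatorname{epi}F)\text{ for some }z^*\in\Theta^+,\ \|z^*\|=1\big\}.$$
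The inclusion $\operatorname{epi}F+(\{0\}\times\Theta)\subset\operatorname{epi}F$ has two consequences. Every Fréchet normal $(x^*,-z^*)$ to $\operatorname{epi}F$ has $z^*\in\Theta^+$, and
$$\widehat N((x,z+\theta);\operatorname{epi}F)\subset\widehat N((x,z);\operatorname{epi}F)\quad\text{for }z\in F(x),\ \theta\in\Theta.\tag{2.2}$$
We measure stationarity by the lower semicontinuous function
$$\nu_F(x):=\sup_{r>0}\ \inf\big\{\|x^*\|\ \big|\ x^*\in\widehat\partial F(u,z),\ z\in F(u),\ \|u-x\|<r\big\},$$
and put $S_c:=\{x\in\operatorname{dom}F\mid\nu_F(x)\le c\}$.

A *weight* is a continuous nondecreasing function $w\colon[0,\infty)\to[1,\infty)$ such that $W(r):=\int_0^r dt/w(t)\to\infty$ as $r\to\infty$; cf. Zhong [20]. Cerami's weight is $w(t)=1+t$.

**Definition 2.1 (Palais–Smale conditions).** Let $w$ be a weight, and let $D\subset Z$ be a nonempty convex set with $D-\Theta\subset D$. Put $L_D:=\{x\mid F(x)\cap D\ne\emptyset\}$. We say that $F$ satisfies $(PS)_{D,w}$ if every sequence $\{x_k\}\subset L_D$ with $w(\|x_k\|)\nu_F(x_k)\to0$ has a convergent subsequence.

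We call $F$ **admissible** if it is epiclosed, quasibounded from below, and satisfies both the limiting monotonicity condition and $(PS)_{Z,1}$.

For a mapping quasibounded from below, the refined condition [3, Definition 4.2] requires a convergent subsequence of $\{x_k\}$ whenever $z_k\in F(x_k)$, $x_k^*\in\widehat\partial F(x_k,z_k)$, and $\|x_k^*\|\to0$. Moving $x_k$ by at most $1/k$ shows that this is equivalent to $(PS)_{Z,1}$. So [3, Theorem 4.3] says that *an admissible mapping has an intrinsic relative minimizer if $\operatorname{iri}\Theta\neq\emptyset$*. The condition $(PS)_{Z,1}$ implies all the others in Definition 2.1.

Given a weight, let $\varrho(x,y)$ be the infimum of $\int\|\gamma'\|/w(\|\gamma\|)$ over polygonal paths $\gamma$ from $x$ to $y$. Then
$$\varrho(x,y)\ge\big|W(\|x\|)-W(\|y\|)\big|,\qquad \frac{\min\{\|x-y\|,1\}}{w(\|x\|+1)}\le\varrho(x,y)\le\frac{\|x-y\|}{w\big((\|x\|-\|x-y\|)_+\big)}.\tag{2.3}$$
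Hence $\varrho$ is a complete metric inducing the norm topology. For $w\equiv1$ it is the norm metric.

We use Ekeland's principle [9] and the following *fuzzy sum rule* [17, Theorem 2.33]. Suppose that $\varphi_1$ is Lipschitz and $\varphi_2$ is proper and lower semicontinuous on an Asplund space, and that $\bar x$ minimizes $\varphi_1+\varphi_2$. Then for each $\eta>0$ there are points $x_i$ within $\eta$ of $\bar x$ and Fréchet subgradients $x_i^*\in\widehat\partial\varphi_i(x_i)$ with $\|x_1^*+x_2^*\|\le\eta$.

The first part of the next lemma is a variant of the characterization of compactly epi-Lipschitzian convex sets in [5]. Its proof uses Rådström's cancellation argument [19].

**Lemma 2.2 (cones that are solid up to a compact set).** *Let $C\subset Z$ be compact.*

**(i)** *If $C+\beta\mathbb B+\Theta$ contains a ball of radius $\rho>\beta\ge0$, then $d(\Theta)<\infty$.*

**(ii)** *If $\Theta-\Theta$ is closed and $-(\Theta\cap\mathbb B)\subset C+\Theta$, then $\operatorname{ri}\Theta\ne\emptyset$.*

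**Proof.** Put $Y:=\Theta-\Theta$. In (i), after a translation and a slight increase of $\beta$, we may assume that the ball is $\rho\mathbb B$ and that $C$ is finite. The set $\operatorname{co}C+\Theta$ is closed and convex. Comparing support functions shows that it contains $\gamma\mathbb B$, where $\gamma:=\rho-\beta$. In particular, $Y$ has a finite-dimensional algebraic complement $E$.

Write each point of $C$ as $e+\theta_1-\theta_2$ with $e\in E$ and $\theta_i\in\Theta$, and let $u$ be the sum of the vectors $\theta_2$. Then $\gamma\mathbb B\subset E+\Theta-u$, and so $\gamma\mathbb B\cap Y\subset\Theta-u$. Since $\Theta$ is closed, the same holds with $\operatorname{cl}Y$ in place of $Y$. Thus $u\in\operatorname{ri}\Theta$ and $d(\Theta)\le\dim E$.

In (ii) we may replace $C$ by $C\cap Y$. Then $Y=\bigcup_n n(C+\Theta)$. By Baire's theorem, the closed set $C+\Theta$ contains a ball of $Y$. Now apply (i) in the space $Y$. △

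## 3 Lower Bounds for Sets of Almost Stationary Points

We begin with a known consequence of the coderivative criterion for linear openness (see [11] and [17, Theorem 4.1]) and include its short proof.

**Lemma 3.1 (covering at nonstationary points).** *Let $F$ be epiclosed, $z_0\in\mathcal E_F(x_0)$, and $0<c<\nu_F(x_0)$. Then for every $z$ close enough to $z_0$ there is $u$ with $z\in\mathcal E_F(u)$ and $\|u-x_0\|\le\|z-z_0\|/c$.*

**Proof.** Choose $c'\in(c,\nu_F(x_0))$ and $\eta>0$ with $c+\eta<c'(1-2\eta)$. By (2.2), there is $r>0$ such that $\|x^*\|\ge c'\|z^*\|$ for all Fréchet normals $(x^*,-z^*)$ to $\operatorname{epi}F$ at points whose first component is at distance less than $r$ from $x_0$.

Let $\|z-z_0\|<cr$. Ekeland's principle gives $(u,v)\in\operatorname{epi}F$ with $c\|u-x_0\|\le\|z-z_0\|$ that minimizes
$$(u',v')\mapsto\|v'-z\|+c\|u'-u\|+\eta\|v'-v\|$$
over $\operatorname{epi}F$. If $v\ne z$, the fuzzy sum rule produces a Fréchet normal $(x^*,-z^*)$, at a point as close to $(u,v)$ as we wish, with $\|x^*\|\le c+\eta$ and $\|z^*\|\ge1-2\eta$. This contradicts the choice of $\eta$. Hence $v=z$. △

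All our obstructions come from the next lemma. It finds an almost stationary point over any segment that leaves $A_F$.

**Lemma 3.2 (almost stationary points over a segment).** *Let $F$ be epiclosed, $a\in\mathcal E_F(x_0)$, $b\notin A_F$, and $c>0$, and let $w$ be a weight. Then there is $x$ such that*
$$\mathcal E_F(x)\cap[a,b]\ne\emptyset,\qquad w(\|x\|)\nu_F(x)\le c,\qquad\varrho(x,x_0)\le\|b-a\|/c .$$

**Proof.** Put $l:=\|b-a\|$ and
$$\tau(x):=\max\{t\in[0,1]\mid a+t(b-a)\in\mathcal E_F(x)\},\qquad\max\emptyset:=-\infty .$$
The function $\tau$ is upper semicontinuous because $F$ is epiclosed. Moreover, $\tau<1$ everywhere and $\tau(x_0)\ge0$. Ekeland's principle in $(X,\varrho)$ gives $x$ such that
$$c\,\varrho(x,x_0)\le l\big(\tau(x)-\tau(x_0)\big),\qquad l\big(\tau(y)-\tau(x)\big)\le c\,\varrho(x,y)\quad\text{for all }y.\tag{3.1}$$
The first inequality yields the first and third assertions.

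If the second assertion fails, choose $c_1$ with $c/w(\|x\|)<c_1<\nu_F(x)$. For small $s>0$, Lemma 3.1 gives $y_s$ with $\tau(y_s)\ge\tau(x)+s$ and $\|y_s-x\|\le sl/c_1$. Insert $y_s$ in (3.1), use (2.3), and let $s\downarrow0$. We obtain $c_1w(\|x\|)\le c$, a contradiction. △

Let $\chi(S)$ be the infimum of the radii $\beta$ for which finitely many balls of radius $\beta$ in $X$ cover $S$.

**Theorem 3.3 (abundance of almost stationary points).** *Let $F$ be epiclosed with $A_F\subset m\mathbb B+\Theta$. Let $x_0\in\operatorname{dom}F$ and $c,\varepsilon>0$.*

**(i)** *If $\operatorname{int}\Theta=\emptyset$, then $\operatorname{dist}(x_0,S_c)\le m/c$.*

**(ii)** *If $d(\Theta)=\infty$ and $F=f_\Omega$, where $f$ is Lipschitz on $X$ with constant $\ell>0$, then*
$$\chi(S_\varepsilon)\ge\frac c\ell\operatorname{dist}(x_0,S_c).$$

*For each cone in question, neither inequality can be improved by a constant factor.*

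**Proof.** (i) Let $a\in Z$ and $0<\eta<1$. Some point within $\eta$ of $a$ lies outside $\Theta$. Separating it from $\Theta$ gives a unit $z^*\in\Theta^+$ with $\langle z^*,a\rangle<\eta$. Choose a unit vector $e$ with $\langle z^*,e\rangle>1-\eta$, and put $b:=a-\frac{m+\eta}{1-\eta}e$. Then $\langle z^*,b\rangle<-m$, so $b\notin A_F$. Therefore
$$\operatorname{dist}(a,Z\setminus A_F)\le m\quad\text{for every }a\in Z.\tag{3.2}$$
It remains to apply Lemma 3.2 with $a\in F(x_0)$ and $w\equiv1$.

(ii) For $a\in A_F$, apply Lemma 3.2 with $b=a-t\xi$ chosen by (2.1). This gives $x\in S_\varepsilon$ with $f(x)\le a$. Thus $A_F\subset f(S_\varepsilon)+\Theta$.

The same lemma shows that $A_F$ contains the open ball about $f(x_0)$ of radius $c\operatorname{dist}(x_0,S_c)$. If $S_\varepsilon\subset\Phi+\beta\mathbb B$ with $\Phi$ finite, this ball lies in $f(\Phi)+\ell\beta\mathbb B+\Theta$. By Lemma 2.2(i), its radius is at most $\ell\beta$.

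For sharpness take $X=Z$, $\Omega=\mathbb B$, and $f(x)=x$, so that $m=\ell=1$ and $\chi(S_\varepsilon)\le1$. If $\|x\|<1$, a Fréchet normal $(x^*,-z^*)$ to the epigraph at $(x,x)$ has $x^*=z^*$. Hence $\operatorname{dist}(0,S_c)\ge1$ for $c<1$. Now let $c\uparrow1$. △

## 4 Feasible Sets of Palais–Smale Problems

Suppose that $F$ satisfies $(PS)_{D,w}$. Let $K_D$ be the set of limits of the convergent sequences $\{x_k\}\subset L_D$ with $w(\|x_k\|)\nu_F(x_k)\to0$. Every sequence in $K_D$ can be approximated within $1/k$ by a sequence to which $(PS)_{D,w}$ applies. Hence $K_D$ is compact.

**Lemma 4.1 (crossing a compact set of stationary points).** *Let $F$ be epiclosed and satisfy $(PS)_{D,w}$. Then every segment from $a\in D\cap A_F$ to $b\in D\setminus A_F$ meets $F(K_D)+\Theta$. If $F$ is quasibounded from below, then*
$$D\cap A_F\subset F(K_D)+\Theta.\tag{4.1}$$

**Proof.** Lemma 3.2 with $c=1/k$ gives $x_k$ and $z_k\in\mathcal E_F(x_k)\cap[a,b]$. Since $z_k-\Theta\subset D$, we have $x_k\in L_D$. Along a subsequence, $x_k\to x\in K_D$ and $z_k\to z\in[a,b]$. Epiclosedness gives $z\in\mathcal E_F(x)$. For (4.1), take $b=a-t\xi$ as in (2.1), so that $z\le a$. △

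**Theorem 4.2 (nonsolid cones force bounded domains).** *Let $\operatorname{int}\Theta=\emptyset$, and let $F$ be epiclosed and quasibounded from below. Suppose that, for some weight $w$, every sequence $\{x_k\}\subset\operatorname{dom}F$ with $w(\|x_k\|)\nu_F(x_k)\to0$ has a bounded subsequence. Then $\operatorname{dom}F$ is bounded.*

**Proof.** By assumption, $T:=\{x\in\operatorname{dom}F\mid w(\|x\|)\nu_F(x)\le c\}$ is bounded for some $c>0$. By (3.2) and Lemma 3.2, each point of $\operatorname{dom}F$ is within $\varrho$-distance $(m+1)/c$ of $T$. The first inequality in (2.3) completes the proof. △

The next theorem assumes no lower bound on $F$. Its compactness hypothesis holds for every continuous problem. It also holds for every upper semicontinuous mapping with compact values and closed domain.

**Theorem 4.3 (compactness or no minimizers).** *Let $F$ be epiclosed, map compact sets to relatively compact sets, and satisfy $(PS)_{D,w}$. Assume one of the following:*

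**(a)** *$d(\Theta)=\infty$ and $\operatorname{int}D\neq\emptyset$;*

**(b)** *$\Theta-\Theta$ is closed and $\operatorname{ri}\Theta=\emptyset$.*

*Then either $L_D$ is relatively compact and $\nu_F=0$ on $L_D$, or $D\subset A_F$. In the latter case $F$ is not quasibounded from below and has no Pareto or relative minimizer with value in $D$.*

**Proof.** Suppose that there is $b\in D\setminus A_F$. We show that $\nu_F=0$ on $L_D$. Constant sequences then give $L_D\subset K_D$.

Assume that $x_0\in L_D$ and $\nu_F(x_0)>0$, and pick $a_0\in F(x_0)\cap D$. By Lemma 3.1,
$$V:=D\cap(a_0+\delta\mathbb B)\subset A_F\quad\text{for some }\delta>0 .$$
The set $F(K_D)+\Theta$ is closed, because $K_D$ is compact and $F$ is epiclosed, and it does not contain $b$. Since $V$ is bounded, Lemma 4.1 gives $s_0>0$ with the following property: for each $a\in V$ there is $s\in[s_0,1]$ with $b+s(a-b)\in F(K_D)+\Theta$. Hence $V\subset C+\Theta$ for the compact set
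$$C:=\{b+\lambda(y-b)\mid y\in\operatorname{cl}F(K_D),\ 1\le\lambda\le1/s_0\}.$$
In case (a), $V$ contains a ball because $D$ is convex with nonempty interior. In case (b), $V$ contains $a_0-\delta(\Theta\cap\mathbb B)$. Both conclusions contradict Lemma 2.2.

Now let $D\subset A_F$ and $\bar z\in D$. For every $\theta\in\Theta$, some value of $F$ lies below $\bar z-\theta$. Taking $\theta=t\xi$ excludes quasiboundedness and Pareto minimality. Taking $\theta\in\widetilde\Theta$ excludes relative minimality, since $\widetilde\Theta+\Theta\subset\widetilde\Theta$ for each of the three relative interiors [4, Lemma 3.1]. △

We turn to examples. For $0<d(\Theta)<\infty$ we need a bounded mapping into $\mathbb R^{d(\Theta)}$ that can be moved in every direction from every point of $\Omega$ outside a compact set. This includes the boundary points of $\Omega$, about whose geometry we assume nothing.

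**Theorem 4.4 (admissible problems for cones of finite codimension).** *Let $d:=d(\Theta)<\infty$. Let $\Omega\subset X$ be nonempty, closed, and convex, and bounded if $d\ge1$. Then there is a locally Lipschitz $f\colon X\to Z$ such that $f_\Omega$ is admissible and $S_0$ lies in an affine subspace of dimension at most $d$. If $X$ is a Hilbert space, $f$ can be taken of class $C^\infty$.*

*If $\Omega$ is not compact, the dimension $d$ is optimal: for every admissible locally Lipschitz problem on $\Omega$, the set $S_0$ has positive $d$-dimensional Hausdorff measure.*

**Proof.** If $\Omega$ contains no $d$-simplex, it is compact of dimension less than $d$, and $f=0$ works. Otherwise, after a translation, there is a $d$-dimensional subspace $E\subset X$ with a Euclidean norm $|\cdot|$ such that $\{e\in E\mid|e|\le2\}\subset\Omega$.

Let $P$ be a bounded projection onto $E$. Let $J\colon E\to Z$ be linear with $Z=JE\oplus Y$, where $Y:=\Theta-\Theta$, and fix $u\in\operatorname{ri}\Theta$. For $z^*\in\Theta^+$, the norm of $z^*|_Y$ is at most a constant multiple of $\langle z^*,u\rangle$. So there is $\kappa>0$ with
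$$|J^*z^*|+\langle z^*,u\rangle\ge\kappa\quad\text{for all unit }z^*\in\Theta^+.\tag{4.2}$$

Take a nonincreasing $C^\infty$ function $\varphi$ with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. For $x\in X$ define
$$p:=Px,\qquad q:=\|x-Px\|^2,\qquad R:=\big(|p|^2+\varphi(|p|^2)+q\big)^{1/2},$$
$$h(x):=p/R,\qquad f(x):=Jh(x)+qu .$$
This mapping has the stated regularity. It is quasibounded from below because $|h|\le1$.

Fix $x\in\Omega$ with $q>0$, and $e\in E$ with $|e|\le2$. Along the feasible segment $x_t:=x+t(e-x)$, the quantities $p$ and $q$ become $p+t(e-p)$ and $(1-t)^2q$. With $\varphi$ and $\varphi'$ evaluated at $|p|^2$, put
$$\alpha:=\varphi-|p|^2\varphi'\ge0,\qquad Me:=e-\frac{(1+\varphi')\langle p,e\rangle}{R^2}\,p,\qquad e_0:=\frac{\alpha}{\alpha+q}\,p .$$
The operator $M$ is self-adjoint, equals the identity on $p^\perp$, and satisfies $Mp=(\alpha+q)p/R^2$. Its eigenvalues are therefore at least $q/R^2$. Differentiation gives
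$$\frac{d}{dt}\Big|_{t=0}h(x_t)=\frac1R\Big(Me-\frac{\alpha}{R^2}p\Big)=\frac1R\,M(e-e_0).$$
Since $\alpha=0$ when $|p|\ge1$, we always have $|e_0|\le1$.

Let $x^*\in\widehat\partial f_\Omega(x,f(x))$ correspond to the unit functional $z^*$, and regard $\zeta:=J^*z^*$ as an element of $E$. Choose $e:=e_0-\zeta/|\zeta|$, or $e:=e_0$ if $\zeta=0$. Testing the normal $(x^*,-z^*)$ on the curve $(x_t,f(x_t))$ gives
$$\|x^*\|\,\|e-x\|\ge q\Big(\frac{|\zeta|}{R^3}+2\langle z^*,u\rangle\Big).\tag{4.3}$$

If $d=0$, then $e=0$, and (4.2) and (4.3) give $\nu_{f_\Omega}(x)\ge2\kappa\|x\|$. If $\Omega$ is bounded, they give $\nu_{f_\Omega}(x)\ge c\|x-Px\|^2$ on $\Omega$ for some $c>0$. In both cases $(PS)_{Z,1}$ holds and $S_0\subset E$.

For the last assertion, note that $S_0=K_Z$ is compact, so some point of $\Omega$ lies outside $S_0$. By Lemma 3.1 and (4.1), the set $f(S_0)+\Theta$ has interior points. The image of $f(S_0)$ in the $d$-dimensional space $Z/Y$ therefore has interior points. This image is a Lipschitz image of $S_0$, which proves the claim. △

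**Corollary 4.5 (classification of convex feasible sets).** *Let $\Omega\subset X$ be nonempty, closed, and convex. An admissible continuous problem on $\Omega$ exists if and only if*

- *$d(\Theta)=0$; or*
- *$0<d(\Theta)<\infty$ and $\Omega$ is bounded; or*
- *$d(\Theta)=\infty$ and $\Omega$ is compact.*

*Necessity holds without convexity, and with $(PS)_{Z,w}$ for any weight $w$ in place of $(PS)_{Z,1}$.*

**Proof.** Necessity follows from Theorem 4.2 and from Theorem 4.3(a) with $D=Z$. Sufficiency follows from Theorem 4.4, or by taking $f=0$ if $\Omega$ is compact. △

The remaining examples of this section have convex epigraphs and bounded domains. Fréchet normals are then normals in the sense of convex analysis. So if $x^*\in\widehat\partial F(x,z)$ corresponds to the unit functional $z^*$, then
$$\|x^*\|\operatorname{diam}(\operatorname{dom}F)\ge\langle z^*,z\rangle-\inf\langle z^*,F(X)\rangle.\tag{4.4}$$

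**Theorem 4.6 (classification for set-valued objectives).** *Let $Z$ be reflexive and $\operatorname{int}\Theta=\emptyset$. A nonempty closed convex set $\Omega\subset X$ is the domain of an admissible mapping if and only if it is bounded.*

**Proof.** Necessity is Theorem 4.2. For sufficiency, let $U$ be the closed unit ball of an equivalent strictly convex norm on $Z$; every reflexive space has such a norm [15]. Fix $x_0\in\Omega$ and $r>\operatorname{diam}\Omega$, and put
$$F(x):=(r-\|x-x_0\|)\,U,\qquad x\in\Omega .$$
The range of $F$ is bounded. Its epigraph is convex, and it is closed because $U$ is weakly compact. The right-hand side of (4.4) is at least $\|x-x_0\|\sup\langle z^*,U\rangle$. Hence subgradients can tend to zero only along sequences converging to $x_0$.

To verify limiting monotonicity, let $x_k\to\bar x$ and let $z_k\in F(x_k)$ decrease. A weak cluster point of $\{z_k\}$ belongs to $F(\bar x)$ and lies below every $z_k$. By weak compactness and Zorn's lemma, there is $\bar z\in F(\bar x)$ below this point such that every $z\in F(\bar x)$ with $z\le\bar z$ also satisfies $\bar z\le z$.

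If such a $z$ differed from $\bar z$, strict convexity would give $\frac12(z+\bar z)-\varepsilon\xi\in F(\bar x)$ for small $\varepsilon>0$. Then
$$\bar z\le\tfrac12(z+\bar z)-\varepsilon\xi\le\bar z-\varepsilon\xi,$$
contrary to $\xi\notin-\Theta$. Thus $F(\bar x)\cap(\bar z-\Theta)=\{\bar z\}$. △

**Example 4.7 (continuity cannot be relaxed to epiclosedness).** Let $Z=\ell^2$ with any ordering cone, let $X=\ell^2\times\ell^2$, and put $Tz:=(z_n/n)_n$. Define
$$\Omega:=\{(Tz,v)\mid\|z\|+\|v\|\le1\},\qquad f(Tz,v):=z .$$
The set $\Omega$ and the epigraph of $f$ are convex, and they are closed by weak compactness. The right-hand side of (4.4) is at least $1-\|z\|\ge\|v\|$. Since $T$ is a compact operator, $(PS)_{Z,1}$ holds. So this single-valued mapping is admissible, although $\Omega$ is not compact.

**Remark 4.8 (comparison with known results).** For scalar functions bounded from below, the Palais–Smale condition implies coercivity [6]. Theorem 4.2 reflects the fact that, for a nonsolid cone, coercivity cannot be uniform over all unit positive functionals.

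Kim, Pham and Tuyen [14] pointed out that the assumptions of [3] are restrictive for polynomial problems. The closest earlier result we know is due to Kim, Mordukhovich, Pham and Tuyen [13, Theorem 3.1]. For locally Lipschitz $f\colon\mathbb R^n\to\mathbb R^m$ ordered by $\mathbb R^m_+$, it identifies the Palais–Smale condition at a sublevel having a bounded section with properness at that sublevel. See [12, 16] for later work with this cone.

In that setting compactness comes from the finite dimension of $X$. In Theorem 4.3 it is forced by the cone, whatever the Asplund space $X$. The underlying idea, that a compact set of critical values cannot separate an infinite-dimensional space, is familiar from the theory of Fredholm mappings; cf. [18].

## 5 The Palais–Smale Condition on Sublevel Sets

We now test only sequences whose values are bounded from above in the order. A continuous problem satisfies the *sublevel Palais–Smale condition* with weight $w$ if $(PS)_{y-\Theta,w}$ holds for every $y\in Z$. This is modelled on the conditions of [13, 14]. The sets $L_{y-\Theta}=\{x\in\Omega\mid f(x)\le y\}$ are the *sublevel sets* of the problem. Here $d(\Theta)$ no longer decides the outcome.

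**Definition 5.1 (uniform compact minorants).** The cone $\Theta$ has *uniform compact minorants* if there is $m>0$ such that, for every $y\in Z$, some compact set $C\subset m\mathbb B$ satisfies
$$\mathbb B\cap(y-\Theta)\subset C+\Theta.\tag{5.1}$$

**Theorem 5.2 (cones that allow noncompact sublevel sets).**

**(i)** *Suppose that a continuous problem is quasibounded from below, satisfies the sublevel Palais–Smale condition with some weight, and has a noncompact sublevel set. Then $\Theta$ has uniform compact minorants.*

**(ii)** *Conversely, let $Z$ be separable and let $\Theta$ have uniform compact minorants. Then such a problem exists with $w\equiv1$, with a linear objective, and with a bounded closed feasible set in $X=Z\times\mathbb R\times\ell^2$.*

**Proof.** (i) If $\nu_{f_\Omega}$ vanished on $\Omega$, every sublevel set would be compact. So Lemma 3.1 gives a ball $a_0+\delta\mathbb B\subset f(\Omega)+\Theta$. Given $y$, apply (4.1) with $D:=a_0+\delta y-\Theta$ to obtain
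$$a_0+\delta\big(\mathbb B\cap(y-\Theta)\big)\subset f(K_D)+\Theta .$$
Let $f(\Omega)\subset m_0\mathbb B+\Theta$. Cover the compact set $f(K_D)$ by finitely many closed unit balls with centers $b_i+\theta_i$, where $\|b_i\|\le m_0$ and $\theta_i\in\Theta$. Translate the part of $f(K_D)$ in the $i$th ball by $-\theta_i$, and let $C'$ be the union of these translates. Then $C'\subset(m_0+1)\mathbb B$ is compact and $f(K_D)\subset C'+\Theta$. So (5.1) holds with $C:=(C'-a_0)/\delta$, whose norm bound does not depend on $y$.

(ii) We construct a descent that halves the noncompactness of every sublevel at each stage, while leaving room to move in all directions of $Z$.

*Step 1: one stage of the descent.* First, for all $\rho,\varepsilon>0$ there is $u\in\Theta$ with
$$\Theta\cap\rho\mathbb B\subset u-\Theta+\varepsilon\mathbb B.\tag{5.2}$$
Indeed, (5.1) with $y=0$ gives a compact set $C$ with $\Theta\cap\rho\mathbb B\subset C-\Theta$. We may replace $C$ by $C\cap\Theta$, and then take for $u$ the sum of a finite $\varepsilon$-net in $C$.

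Put $R:=2m+2$ and fix a dense sequence $\{c_i\}$ in $Z$. For $z\in Z$, let $i(z)$ be the least index $i$ for which
$$\big(z-(\Theta\cap R\mathbb B)\big)\cap\big(c_i+\tfrac14\mathbb B\big)\neq\emptyset,$$
and let $\sigma(z)$ be a point of this intersection. (Taking the least index is the standard device for constructing point-finite covers of separable spaces; cf. [1].) We claim that, for all $z_0,y\in Z$,
$$i(\cdot)\text{ is bounded on }(z_0+\mathbb B)\cap\big(y-\Theta+\tfrac18\mathbb B\big).\tag{5.3}$$

By (5.1), translated and scaled, $(z_0+2\mathbb B)\cap(y-\Theta)\subset C+\Theta$ for a compact set $C\subset z_0+2m\mathbb B$. Choose $N$ with $C\subset\{c_1,\dots,c_N\}+\frac18\mathbb B$. A point $z$ of the set in (5.3) has the form $z=c+\theta+e$ with $c\in C$, $\theta\in\Theta$, $c+\theta\in z_0+2\mathbb B$, and $\|e\|\le\frac18$. Then $\|\theta\|\le R$, and $z-\theta\in c_i+\frac14\mathbb B$ for some $i\le N$. This proves (5.3).

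*Step 2: iteration.* Put $t_j:=2^{-j}$, $\eta:=1/32$, and $\sigma_j(z):=t_j\sigma(z/t_j)$. Then $z-\sigma_j(z)\in\Theta\cap Rt_j\mathbb B$. Define
$$Q_0:=\mathbb B,\qquad Q_{j+1}:=\sigma_j(Q_j)+\eta t_j\mathbb B .$$
We show by induction on $j$ that, for every $y$,
$$Q_j\cap\big(y-\Theta+\tfrac18t_j\mathbb B\big)\text{ is covered by finitely many balls of radius }t_j.\tag{5.4}$$

This is clear for $j=0$. Assume it for $j$, and take $u$ from (5.2) with $\rho=Rt_j$ and $\varepsilon=\eta t_j$. Suppose that $z':=\sigma_j(z)+\eta t_jb$, with $z\in Q_j$ and $b\in\mathbb B$, lies in $y-\Theta+\frac18t_{j+1}\mathbb B$. Then
$$z\in y+u-\Theta+\big(\tfrac1{16}+2\eta\big)t_j\mathbb B=y+u-\Theta+\tfrac18t_j\mathbb B .$$
By (5.4) for $y+u$, all such $z$ lie in finitely many balls of radius $t_j$. By (5.3), scaled by $t_j$, their images under $\sigma_j$ lie in finitely many balls of radius $t_j/4$. Since $\frac14+\eta\le\frac12$, this proves (5.4) for $j+1$.

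*Step 3: the problem.* Let $\Omega_0$ consist of the triples $(z,t,v)\in Z\times\mathbb R\times\ell^2$ such that
$$z=(1-s)z_j+s\sigma_j(z_j)+s\eta t_jb,\qquad t=(1-s/2)t_j,\qquad\|v\|\le t$$
for some $j\ge0$, $z_j\in Q_j$, $s\in[0,1]$, and $b\in\mathbb B$. Put $\Omega:=\operatorname{cl}\Omega_0$ and $f(z,t,v):=z$.

Tracing the recursion backwards shows that every $(z,t,v)\in\Omega_0$ with $t\le t_j$ satisfies
$$z\in Q_j-(\Theta\cap2Rt_j\mathbb B)+2\eta t_j\mathbb B.\tag{5.5}$$
With $j=0$ we see that $\Omega$ is bounded, so $f_\Omega$ is quasibounded from below. The sublevel set at $y=0$ contains $\{0\}\times\{1\}\times\mathbb B$ and is not compact.

*Step 4: points with $t>0$ are uniformly nonstationary.* Let $(z,t,v)\in\Omega_0$, $b'\in\mathbb B$, and $0<\tau<t$. Then there is $\theta\in\Theta\cap2R\tau\mathbb B$ with
$$\big(z-\theta+2\eta\tau b',\ t-\tau,\ (1-\tau/t)v\big)\in\Omega_0.\tag{5.6}$$
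Within stage $j$, this is obtained by increasing $s$ to $s':=s+2\tau/t_j$ and replacing $b$ by $(sb+(s'-s)b')/s'$. A point with $s=1$ is a starting point of stage $j+1$, so finitely many such moves give the general case. The displacement in (5.6) has norm at most $(2R+3)\tau$.

Now let $x=(z,t,v)\in\Omega$ with $t>0$, and let $x^*\in\widehat\partial f_\Omega(x,z)$ correspond to the unit functional $z^*\in\Theta^+$. For small $\tau$, apply (5.6) to a point of $\Omega_0$ within $\tau^2$ of $x$. This gives $x_\tau\in\Omega$ with
$$\|x_\tau-x\|\le(2R+3)\tau+\tau^2,\qquad\langle z^*,f(x_\tau)-f(x)\rangle\le2\eta\tau\langle z^*,b'\rangle+\tau^2 .$$
The definition of a Fréchet normal yields $-(2R+3)\|x^*\|\le2\eta\langle z^*,b'\rangle$. Since $b'\in\mathbb B$ is arbitrary, $\nu_{f_\Omega}\ge2\eta/(2R+3)$ wherever $t>0$.

*Step 5: the sublevel condition.* By Step 4, it suffices to show that the closed set
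$$\Sigma_y:=\{z\mid z\le y,\ (z,0,0)\in\Omega\}$$
is totally bounded for every $y$. Fix $j$, and take $u$ from (5.2) with $\rho=2Rt_j$ and $\varepsilon=\eta t_j$.

For $z\in\Sigma_y$, approximate $(z,0,0)$ within $\eta t_j$ by a point of $\Omega_0$. By (5.5), $z=z_j-\theta+e$ with $z_j\in Q_j$, $\theta\in\Theta\cap2Rt_j\mathbb B$, and $\|e\|\le3\eta t_j$. Hence $z_j\in y+u-\Theta+\frac18t_j\mathbb B$. By (5.4), $\Sigma_y$ is covered by finitely many balls of radius $(2R+2)t_j$. As $j$ is arbitrary, the proof is complete. △

**Proposition 5.3 (recognizing uniform compact minorants).** *The cone $\Theta$ has uniform compact minorants if $\operatorname{ri}\Theta\ne\emptyset$ or if $\Theta\cap\mathbb B$ is compact. If $\Theta-\Theta$ is closed, it has them only if $\operatorname{ri}\Theta\neq\emptyset$.*

**Proof.** If $\operatorname{ri}\Theta\neq\emptyset$, choose $u$ with $u+(2\mathbb B\cap(\Theta-\Theta))\subset\Theta$. For any $z_0\in\mathbb B\cap(y-\Theta)$, the set $C:=\{z_0-u\}$ satisfies (5.1). If $\Theta\cap\mathbb B$ is compact, take $C:=\mathbb B\cap(y-\Theta)$. The last assertion follows from Lemma 2.2(ii) with $y=0$. △

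In particular, the positive cones of $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, do not have uniform compact minorants. For these cones Theorem 4.3(b) says more: in a continuous problem quasibounded from below, the Palais–Smale condition on a single sublevel set already makes that set compact.

**Example 5.4 (both cases occur for intrinsic relative minimizers).** In $Z=\mathbb R\times\ell^2$ consider
$$\Theta_1:=\{(t,p)\mid|p_n|\le2^{-n}t\text{ for all }n\},\qquad\Theta_2:=\{(t,p)\mid\|p\|_1\le t\}.$$
Both cones contain $(1,0)$ in their intrinsic relative interiors. Both have dense proper linear spans, and hence empty relative interiors. The set $\Theta_1\cap\mathbb B$ is compact, so $\Theta_1$ has uniform compact minorants.

The cone $\Theta_2$ does not. Fix $N\in\mathbb N$, and let $p^k$ equal $1/N$ on the $k$th block of $N^2$ coordinates and zero elsewhere. Then $(0,p^k)\in\mathbb B\cap((N,0)-\Theta_2)$. Suppose that $(\tau_k,c^k)\le(0,p^k)$ with $(\tau_k,c^k)$ in a compact set. The restriction of $c^k$ to the $k$th block tends to zero, so
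$$-\tau_k\ge\|p^k-c^k\|_1\ge N-o(1).$$
Thus the constant in Definition 5.1 would satisfy $m\ge N$ for every $N$.

**Remark 5.5 (limits of the obstructions).** Our results concern conditions that test all unit functionals in $\Theta^+$ and do not require the values $f(x_k)$ to converge. Each of these features matters. The mapping $f(x)=\|x\|^2\xi$ satisfies the scalar Palais–Smale condition on all of $X$ for any one $z^*$ with $\langle z^*,\xi\rangle>0$. By (4.4), the mapping $f(z,v)=z$ on the unit ball of $\ell^2\times\ell^2$ satisfies the condition restricted to sequences with norm-convergent values.

We do not know whether reflexivity can be dropped in Theorem 4.6, or separability in Theorem 5.2(ii).

## 6 Consequences for Necessary Optimality Conditions

When $d(\Theta)=\infty$, the Fermat rules [3, Theorems 5.1 and 5.2] require one of two properties.

- The cone $\Theta$ is *sequentially normally compact* (SNC) at the origin. In particular, weak\* null sequences in $\Theta^+$ are then norm null.
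- The inverse $F^{-1}$ is *partially SNC* (PSNC) at $(\bar z,\bar x)$. This means that $\|z_k^*\|\to0$ whenever $(x_k^*,-z_k^*)$ are Fréchet normals to $\operatorname{gph}F$ at points tending to $(\bar x,\bar z)$, with $\|x_k^*\|\to0$ and $z_k^*\to0$ weak\*. For the subdifferential form of the rule, $\mathcal E_F$ replaces $F$.

**Theorem 6.1 (the two sets of assumptions are incompatible).** *Let $d(\Theta)=\infty$ and $\operatorname{qri}\Theta\neq\emptyset$. Then $\Theta$ is not SNC at the origin. If $F=f_\Omega$ is an admissible continuous problem, then neither $F^{-1}$ nor $\mathcal E_F^{-1}$ is PSNC at $(f(\bar x),\bar x)$ for any $\bar x\in\Omega$.*

**Proof.** We first find a weak\* null sequence of unit functionals $z_k^*\in\Theta^+$. Put $Y:=\operatorname{cl}(\Theta-\Theta)$. By the Josefson–Nissenzweig theorem [8, Chapter XII], the dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. If $\dim Z/Y=\infty$, this gives the required sequence in $Y^\perp\subset\Theta^+$.

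Otherwise $\operatorname{ri}\Theta=\emptyset$. Take $u\in\operatorname{qri}\Theta$ and points of $Y\setminus\Theta$ tending to $u$. Separation gives unit functionals $y_k^*\in Y^*$, nonnegative on $\Theta$, with $\langle y_k^*,u\rangle\to0$. Dual balls of Asplund spaces are weak\* sequentially compact (see, e.g., [7, 17]), so we may assume that $y_k^*\to y^*$ weak\*.

The limit $y^*$ is nonnegative on the subspace $\operatorname{cl}\operatorname{cone}(\Theta-u)$, which contains $\Theta$. Hence $y^*=0$. Composing $y_k^*$ with a bounded projection onto $Y$ and normalizing gives $z_k^*$. In particular, $\Theta$ is not SNC at the origin.

By Theorem 4.3, $\Omega$ is compact, so $z_k^*\to0$ uniformly on $f(\Omega)$. Choose positive numbers $\varepsilon_k\to0$ with $|\langle z_k^*,f\rangle|\le\varepsilon_k^2$ on $\Omega$. Let $\varphi_k$ equal $\langle z_k^*,f\rangle$ on $\Omega$ and $+\infty$ elsewhere. A minimizer of $\varphi_k+\varepsilon_k\|\cdot-\bar x\|$ lies within $2\varepsilon_k$ of $\bar x$. The fuzzy sum rule therefore gives $x_k\to\bar x$ in $\Omega$ and $x_k^*\in\widehat\partial\varphi_k(x_k)$ with $\|x_k^*\|\le2\varepsilon_k$.

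Since $z_k^*\in\Theta^+$, the pair $(x_k^*,-z_k^*)$ is a Fréchet normal at $(x_k,f(x_k))$ to $\operatorname{epi}F$, and hence to $\operatorname{gph}F$. As $\|z_k^*\|=1$, both PSNC properties fail. △

**Remark 6.2 (comparison with known results on normal compactness).** In weakly compactly generated Asplund spaces, the first assertion of Theorem 6.1 also follows from [5] together with the equivalence of the SNC and compactly epi-Lipschitzian properties proved in [10]. That equivalence can fail in other Asplund spaces [10]. The proof above uses a quasi relative interior point in its place. The second assertion rests on the compactness established in Theorem 4.3.
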